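# How many noise matrices fit the data? Neyman–Pearson classification under label noise with an arbitrary basis

Claude

*Autonomous unpublished manuscript*

## Abstract

The density ratio model allows class-specific errors to be controlled from noisy labels when the noise matrix is unknown. Its identifiability has been proved for bases whose image contains an open set. Many standard bases fail this condition, and different noise matrices can then generate the same data. We determine how many. For every continuous non-collinear basis of dimension $d$ on a connected feature space, finitely many noise matrices fit $K$ linearly independent noisy classes. Up to relabelling, the largest possible number is exactly $\lfloor (d+1)^2/4\rfloor$ for two classes. For fixed $K$ and large $d$, it is asymptotic to
$$\frac{d^{K(K-1)}}{2^{K-1}\,K!\,\{(K-1)!\}^K}.$$
The proof rests on a sharp bound of separate interest: a $K$-dimensional linear space contains at most $\binom{K+d-1}{d}$ members of a $d$-parameter exponential family with a continuous statistic on a connected space. For every such basis, the noise matrix is unique at almost all tilts. We construct a classifier that controls the errors under all fitting matrices at once. For two classes its excess type II error is at most $n^{-1/(2d)}$ up to a logarithm, and this exponent cannot be improved for $d\ge2$.

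## 1 Introduction

### 1.1 Bases without interior are common in applications

Neyman–Pearson (NP) classification minimizes a weighted risk subject to bounds on the errors of selected classes. Tian and Feng (2024) treat the multiclass problem with clean labels. Yao et al. (2023) treat the binary problem with noisy labels, given knowledge of the noise rates.

Zhang, Tian and Li (2026) remove the need for this knowledge. They use a density ratio model (DRM), in which log density ratios between the true classes are affine in a basis $g:\mathcal X\subset\mathbb R^p\to\mathbb R^d$. Their identifiability theorem assumes *richness*: $g(\mathcal X)$ contains an open subset of $\mathbb R^d$. They motivate richness as a way to exclude collinearity, but it excludes much more. It fails for the normal basis $(x,x^2)$, the gamma basis $(\log x,x)$ and the beta basis $(\log x,\log(1-x))$. It also fails for every locally Lipschitz feature map with $d>p$.

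We therefore ask: *if the basis is only non-collinear, how many noise matrices can explain the same data?*

### 1.2 Identification under structural assumptions

Other conditions that identify label noise, such as mutual irreducibility (Blanchard et al., 2016) and sufficient scattering (Li et al., 2021), require the clean posterior to approach the boundary of the simplex. We impose no such requirement.

For mixtures of exponential families, open-set conditions go back to Barndorff-Nielsen (1965). Without them, members of the family can be linearly dependent. This is known for beta densities (Ahmad and Al-Hussaini, 1982) and has recently been studied for Dirichlet densities (Nguyen and Gupta, 2026). These results do not say how large the ambiguity can be when the basis is arbitrary and the baseline is unknown.

### 1.3 Challenges under a general basis

The true class densities lie both in the span of the noisy ones and in an exponential family. We must therefore count the points where a linear space meets an exponential family.

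Two earlier counts are closest. On a finite sample space, such an intersection is a fewnomial system. For a linear space of dimension $m+1$, a family of dimension $r$ and $m+r+1$ sample points, Bihan and Sottile (2007) bound its nondegenerate solutions by $\frac{e^2+3}{4}2^{\binom m2}r^m$. In function fields, Evertse and Zannier (2008) count solutions of linear equations in a multiplicative group of rank $r$, with a bound exponential in $r$.

Our problem differs in three ways. The basis is only continuous, so the functions involved need not lie in a field. Solutions may be degenerate, so finiteness itself needs proof. Finally, the baseline is unknown, so different solutions may lie in different exponential families.

### 1.4 Contributions and overview

We prove that the ambiguity is finite and find its maximal size, exactly for two classes and with the sharp leading constant for every $K$ (Theorem 3.1). The main tool is a sharp intersection bound (Theorem 3.2). We then show that non-collinearity suffices for uniqueness at almost all tilts (Theorem 3.3). Finally, we obtain NP error control without richness (Theorems 4.1 and 5.1).

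Section 2 gives the setting, and Section 3 treats identification and estimation. Sections 4 and 5 cover binary and multiclass classification. Section 6 concludes, and the appendix contains the proofs.

## 2 Problem setting

Let $K\ge2$ and $[K]=\{0,\dots,K-1\}$. We observe $n$ independent copies of $(X,\widetilde Y)$, where $\widetilde Y$ is independent of $X$ given the true label $Y$. The parameter is $\theta=(T,\gamma,\beta)$, with $T_{lk}=\mathbb P(\widetilde Y=l\mid Y=k)$, $\gamma_0=0$ and $\beta_0=0$. The clean and noisy posteriors are
$$\pi_k^\theta(x)=\frac{\exp(\gamma_k+\langle\beta_k,g(x)\rangle)}{\sum_j\exp(\gamma_j+\langle\beta_j,g(x)\rangle)},\qquad \widetilde\pi^\theta=T\pi^\theta .$$
The law $P_X$ of $X$ is a nuisance parameter. Class $k$ has proportion $w_k=\mathbb E\pi_k^\theta(X)$ and density $\pi_k^\theta/w_k$ with respect to $P_X$. This is the DRM with an unspecified baseline. A star marks true values.

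**Assumption 2.1 (Continuous non-collinear basis).** The feature space $\mathcal X$ is connected, and its nonempty relatively open subsets have positive probability. The map $g$ is continuous, and $G=\operatorname{span}(1,g_1,\dots,g_d)$ has dimension $d+1$.

**Assumption 2.2 (Independent noisy classes).** The space $V=\operatorname{span}(\widetilde\pi^*_0,\dots,\widetilde\pi^*_{K-1})$ has dimension $K$.

Assumption 2.2 concerns only the observed law, and it follows from the conditions of Zhang et al. (2026). Some condition of this kind is needed. If $c^\top\pi^*=0$ for some $c\neq0$ and $T^*$ has positive entries, then $T^*+ac^\top$ fits the data for every small $a$ with $\sum_l a_l=0$.

We call $\theta$ a *candidate* if $\widetilde\pi^\theta=\widetilde\pi^*$ almost surely, and hence everywhere by continuity. The matrix $T$ of a candidate is invertible and determines the candidate, because $\pi^\theta=T^{-1}\widetilde\pi^*$.

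**Example 2.1 (Non-collinearity does not give uniqueness).** Let $g(x)=(\log x,\log(1-x))$, and set $P_0=\mathrm{Beta}(1,10)$, $Q_0=\mathrm{Beta}(1,9)$ and $P_1=\mathrm{Beta}(2,9)$. The classical identity $Q_0=0.9P_0+0.1P_1$ gives two representations of the same noisy classes:
$$\widetilde P_0=0.81P_0+0.19P_1=0.9Q_0+0.1P_1,\qquad \widetilde P_1=0.09P_0+0.91P_1=0.1Q_0+0.9P_1 .$$
Both satisfy all the identifiability conditions of Zhang et al. (2026) except richness. The optimal classifier at level $0.05$ under the first has type I error $0.05^{0.9}\approx0.067$ under the second.

## 3 Identification and estimation under a general basis

### 3.1 The number of candidates

Let $N(K,d)$ be the supremum of the number of candidates, counted up to relabelling of the true classes, over all models satisfying Assumptions 2.1 and 2.2. Write $D=K(K-1)$.

**Theorem 3.1 (Finite ambiguity).**

(a) For all $K$ and $d$,
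$$N(K,d)\le \frac{(d+D)!}{d!\,K!\,\{(K-1)!\}^K}.$$

(b) $N(2,d)=\lfloor (d+1)^2/4\rfloor$.

(c) For fixed $K$, as $d\to\infty$,
$$N(K,d)=\frac{d^{D}}{2^{K-1}\,K!\,\{(K-1)!\}^K}\,\{1+O(d^{-1})\}.$$

The proof is in Appendices A.3–A.5. For example, $N(3,d)\sim d^6/192$.

Zhang et al. (2026) also assume *recoverability*, which amounts to $T^{-1}$ having positive diagonal and nonpositive off-diagonal entries. Neither this condition nor a small bound on the noise changes the order $d^D$.

**Proposition 3.1 (Ambiguity under small noise).** Let $a,b\ge1$ be integers with $a+b=d+1$, and let $\varepsilon>0$. Some model satisfying Assumptions 2.1 and 2.2 has at least
$$\prod_{k\in[K]}\binom{a+k-1}{k}\binom{b+k-1}{k}$$
candidates, distinct up to relabelling, whose matrices are recoverable and within $\varepsilon$ of the identity.

The proof is in Appendix A.4.

### 3.2 Linear spaces and exponential families

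**Theorem 3.2 (Intersection bound).** Let $f_1,\dots,f_N$ be positive, continuous, pairwise non-proportional functions on a connected space. Suppose that they span a space of dimension $m+1$, and that the functions $\log(f_i/f_j)$ span a space of dimension $r$ modulo constants. Then
$$N\le\binom{m+r}{r}.$$

The proof is in Appendix A.2. The bound is attained for all $m,r\ge1$: on $[0,1]$, take all products of $m$ factors chosen with repetition from $x+1,\dots,x+r+1$.

The idea is to continue the relations among the $f_i$ to complex values and follow them to infinity. The functions that grow fastest have fewer independent log ratios, while the others span a smaller linear space. This gives Pascal's recursion.

### 3.3 Generic identifiability

**Theorem 3.3 (Uniqueness at almost all tilts).** Under Assumption 2.1, there are a finite set $E\subset\mathbb R^d$ and a proper subspace $L\subset\mathbb R^d$, depending only on $g$, $\mathcal X$ and $K$, for which the following hold.

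(a) Suppose $T^*$ is invertible and $\beta_j^*-\beta_k^*\notin E+L$ for all $j\ne k$. Then Assumption 2.2 holds, and $\theta^*$ is the only candidate up to relabelling.

(b) If $g(\mathcal X)$ contains a real-analytic arc lying in no affine hyperplane, one can take $L=\{0\}$.

(c) For almost all $\beta^*$, the derivative of $\theta\mapsto\widetilde\pi^\theta$ at $\theta^*$ is injective for every $\gamma^*$ and every invertible $T^*$.

The proof is in Appendix A.6. For the beta and gamma bases, only finitely many tilt differences can therefore cause ambiguity.

**Remark 3.1 (Polynomial bases).** For a polynomial basis on $\mathbb R^p$, the arc in (b) can be taken polynomial. Exponentials of polynomials with nonconstant differences are linearly independent, so the proof gives $E=\{0\}$. The quadratic bases used by Zhang et al. (2026) thus identify the noise, although they are not rich.

### 3.4 A likelihood-based classifier

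**Assumption 3.1 (Compactness).** The set $\mathcal X$ is compact. The true parameter lies in a known compact set $\Theta$ whose matrices have positive entries. This set contains at most one labelling of each candidate, for instance because it requires $T_{kk}>1/2$.

Let $\mathcal C$ be the set of candidates in $\Theta$. A randomized classifier $\phi$ predicts class $k$ with probability $\phi_k(x)$. Given weights $\rho_k\ge0$, its errors and objective are
$$R_k(\phi;\theta)=\frac{\mathbb E[\pi_k^\theta(X)\{1-\phi_k(X)\}]}{\mathbb E\pi_k^\theta(X)},\qquad \mathcal L(\phi;\theta)=\sum_k\rho_kR_k(\phi;\theta).$$
Let $\mathcal S$ be the set of constrained classes, with target levels $\alpha_k$. Since no sample distinguishes the candidates, the benchmark is
$$\mathcal L^\dagger=\inf\Big\{\max_{\theta\in\mathcal C}\mathcal L(\phi;\theta):\ R_k(\phi;\theta)\le\alpha_k\ \text{ for all }k\in\mathcal S,\ \theta\in\mathcal C\Big\}.$$
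When $\mathcal C=\{\theta^*\}$, this is the oracle NP value.

Put $\ell_n(\theta)=\sum_i\log\widetilde\pi^\theta_{\widetilde Y_i}(X_i)$, $\epsilon_n=n^{-1/2}\log n$, and
$$\widehat\Theta=\{\theta\in\Theta:\ell_n(\theta)\ge\max_\Theta\ell_n-\log^2n\},\qquad \Phi=\{\operatorname{softmax}(B\pi^\theta):B\in\mathbb R^{K\times K},\ \theta\in\Theta\}.$$
Define $\widehat R_k$ and $\widehat{\mathcal L}$ by replacing expectations with sample means. Our classifier $\widehat\phi$ minimizes $\max_{\theta\in\widehat\Theta}\widehat{\mathcal L}(\phi;\theta)$ over $\Phi$, to within $\epsilon_n$, subject to
$$\widehat R_k(\phi;\theta)\le\alpha_k-\epsilon_n\qquad(k\in\mathcal S,\ \theta\in\widehat\Theta).$$
If these constraints are infeasible, it always predicts class $0$.

## 4 Neyman–Pearson binary classification

Take $K=2$, $\mathcal S=\{0\}$, $\alpha_0=\alpha\in(0,1)$ and $\mathcal L=R_1$. The law of $X$ is held fixed.

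**Theorem 4.1 (Error control and its cost).**

(a) Under Assumptions 2.1, 2.2 and 3.1,
$$\inf_{\theta\in\Theta}\mathbb P_\theta\{R_0(\widehat\phi;\theta)\le\alpha\}\to1,\qquad \max_{\theta\in\mathcal C}R_1(\widehat\phi;\theta)\le\mathcal L^\dagger+O_p(\epsilon_n^{1/d}).$$

(b) Let $d\ge2$, let $X$ be uniform on $[1,2]$, and let $g(x)=(\log x,x,\dots,x^{d-1})$. Let $\pi_1^*(x)=x/(1+x)$, and let $T^*$ be invertible with positive entries. Then $\theta^*$ is the only candidate up to relabelling. For every $\delta\in(0,1/2)$, there are $c>0$ and $\theta_n\to\theta^*$ such that, for large $n$, every procedure $\phi_n$ satisfies
$$\mathbb P_{\theta_n}\{R_0(\phi_n;\theta_n)\le\alpha\}\ge1-\delta\quad\Longrightarrow\quad\mathbb P_{\theta^*}\{R_1(\phi_n;\theta^*)\ge\mathcal L^\dagger+cn^{-1/(2d)}\}\ge1-2\delta .$$

The proof is in Appendix A.8. Uniqueness therefore does not imply a root-$n$ rate. For $d=2$, part (b) uses the gamma basis and gives the rate $n^{-1/4}$. Ho and Nguyen (2016) found a related degeneracy in gamma mixtures whose shapes differ by one.

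## 5 Neyman–Pearson multiclass classification

With several constraints the problem may be infeasible, so we add a feasibility condition.

**Assumption 5.1 (Strict feasibility).** Some classifier satisfies $R_k(\phi;\theta)<\alpha_k$ for all $k\in\mathcal S$ and $\theta\in\mathcal C$.

**Theorem 5.1 (Multiclass error control).** Under Assumptions 2.1, 2.2, 3.1 and 5.1, there are finite constants $C$ and $\kappa\ge1$ such that, with probability tending to one,
$$R_k(\widehat\phi;\theta)\le\alpha_k\quad(k\in\mathcal S,\ \theta\in\mathcal C),\qquad \max_{\theta\in\mathcal C}\mathcal L(\widehat\phi;\theta)\le\mathcal L^\dagger+C\epsilon_n^{1/\kappa}.$$
For almost all $\beta^*$, one can take $\kappa=1$, and $\mathcal L^\dagger$ is the oracle value.

The proof is in Appendix A.7.

## 6 Discussion and concluding remarks

Without richness, the DRM leaves a finite list of noise matrices. The list has one member at almost all tilts, and its greatest length has order $d^{K(K-1)}$.

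We have not determined $N(K,d)$ exactly for $K\ge3$ and finite $d$. For $K\ge3$, the construction attaining the leading constant uses heavy noise, so under recoverability only the order is settled. The worst exponent $\kappa$ for $K\ge3$ is also open. Purely discrete features fall outside Assumption 2.1.

## Appendix A Theoretical proofs

### A.1 Preliminaries

We use standard facts about complex analytic sets (Chirka, 1989) and real-analytic sets (Bierstone and Milman, 1988), together with two theorems.

- **Ax (1971).** If $h_1,\dots,h_s$, with $s\geq 1$, are analytic on an interval and $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(h_1,\dots,h_s,e^{h_1},\dots,e^{h_s})$ has transcendence degree at least $s+1$.
- **Wagner and Welzl (2001).** The convex hull of $K$ independent points from an absolutely continuous law on $\mathbb R^{K-1}$ contains a given point with probability at most $2^{1-K}$.

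The direction $v$ in the next lemma is an analytic counterpart of a point in Bergman's (1971) logarithmic limit set.

**Lemma A.1.** Let $y:\mathcal X\to\mathbb R^N$ be continuous and nonconstant, with $\mathcal X$ connected. Let $Z\subset\mathbb C^N$ be the common zero set of all entire functions vanishing on $y(\mathcal X)$.

(a) There are $\zeta^n\in Z$, $t_n\to\infty$ and a unit vector $v$ with $\operatorname{Re}\zeta^n/t_n\to v$. The rule $\lambda(\sum c_iy_i)=\sum c_iv_i$ defines a linear functional on the span of the $y_i$ modulo constants.

(b) If a real linear functional $\psi$ is nonconstant on $y(\mathcal X)$, it is nonconstant on some real-analytic arc in $Z\cap\mathbb R^N$.

*Proof.* The set $Z$ is analytic and contains the uncountable set $y(\mathcal X)$. It therefore has an irreducible component $Z_0$ of positive dimension.

(a) Suppose $\operatorname{Re}\zeta$ is bounded on $Z_0$. Then
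$$\Big|\exp\Big(\sum_i\zeta_i^2\Big)\Big|=\exp(\|\operatorname{Re}\zeta\|^2-\|\operatorname{Im}\zeta\|^2)$$
tends to zero at infinity on $Z_0$, so it attains its maximum there. By the maximum principle it is constant. Hence $Z_0$ is compact, and so finite, a contradiction.

Take $\zeta^n\in Z_0$ with $t_n=\|\operatorname{Re}\zeta^n\|\to\infty$, and pass to a subsequence to obtain $v$. If $\sum c_iy_i$ is constant, then $\sum c_i\zeta_i$ is constant on $Z$. Thus $\sum c_iv_i=0$, and $\lambda$ is well defined.

(b) The set $Z\cap\mathbb R^N$ is a countable union of connected real-analytic manifolds. Since $\psi$ takes uncountably many values on it, $\psi$ is nonconstant on one of them, and hence along some coordinate arc. ∎

### A.2 Proof of Theorem 3.2

We use induction on $N$, the case $N=1$ being trivial. For $N\ge2$, apply Lemma A.1(a) to $y_i=\log(f_i/f_1)$. Since $v_1=0$ and $v\neq0$, the set $I=\{i:v_i<\max_jv_j\}$ and its complement are both nonempty.

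Suppose $j\notin I$ and $f_j=\sum_{i\in I}c_if_i$. Then
$$1=\sum_{i\in I}c_i\exp(\zeta_i^n-\zeta_j^n)\longrightarrow0, \tag{A.1}$$
which is impossible. So the functions indexed by $I$ span a space of dimension at most $m$.

The nonzero functional $\lambda$ vanishes on $\log(f_i/f_j)$ whenever $i,j\notin I$. These log ratios therefore span at most $r-1$ dimensions modulo constants. Applying the induction hypothesis to both parts gives
$$N\le\binom{m-1+r}{r}+\binom{m+r-1}{r-1}=\binom{m+r}{r}.\qquad∎$$

### A.3 Proof of Theorem 3.1(a)

A *frame* is an ordered basis $f=(f_k)_{k\in[K]}$ of $V$ with $f_k>0$, $\mathbb Ef_k(X)=1$ and $\log(f_k/f_0)\in G$ for all $k$. A candidate gives the frame $f_k=\pi_k/w_k$. This frame determines the candidate, because the $w_k$ are the coordinates of the constant function $1$. Each candidate has $K!$ labellings, so it suffices to count frames.

For a finite nonempty family $\mathcal F$ of frames, put
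$$m_k(\mathcal F)=\dim\operatorname{span}\{f_k:f\in\mathcal F\}-1 .$$
Let $r(\mathcal F)$ be the dimension, modulo constants, of the span of the functions
$$\log(f_k/f_0)-\log(f'_k/f'_0),\qquad f,f'\in\mathcal F,\ k\in[K]. \tag{A.2}$$
Then $m_k\le K-1$ and $r\le d$. We claim that
$$|\mathcal F|\le M(r;m):=\frac{(r+\sum_km_k)!}{r!\,\prod_km_k!}. \tag{A.3}$$
Since $M$ is nondecreasing in each argument, the claim proves (a).

We use induction on $r+\sum_km_k$, and may assume $|\mathcal F|\ge2$. Fix $f^\circ\in\mathcal F$ and apply Lemma A.1(a) to $y_{f,k}=\log(f_k/f_k^\circ)$. Define
$$\mathcal F_k=\{f:v_{f,k}<\max_{f'}v_{f',k}\},\qquad \mathcal F_*=\mathcal F\setminus\bigcup_k\mathcal F_k .$$
If $\mathcal F_k$ is nonempty, the argument in (A.1) gives $m_k(\mathcal F_k)<m_k(\mathcal F)$.

The value of $\lambda$ on (A.2) is $(v_{f,k}-v_{f',k})-(v_{f,0}-v_{f',0})$. This vanishes for $f,f'\in\mathcal F_*$. Suppose it vanished for all $f,f'\in\mathcal F$. Since $v\ne0$ and $v_{f^\circ,k}=0$, some $f$ would have $v_{f,k}=c\ne0$ for every $k$.

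Write $f=Af^\circ$ with $A$ invertible. The matrix $A-\operatorname{diag}(f_k(x)/f_k^\circ(x))$ annihilates $f^\circ(x)$ for every $x$. Hence
$$\det\{A-\operatorname{diag}(\exp\zeta^n_{f,k})\}=0\qquad\text{for all }n .$$
If $c<0$, this determinant tends to $\det A\ne0$. If $c>0$, the matrix is eventually strictly diagonally dominant. Both cases are impossible. Therefore $r(\mathcal F_*)<r(\mathcal F)$ whenever $\mathcal F_*$ is nonempty.

The induction hypothesis and the multinomial recursion now give
$$|\mathcal F|\le M(r-1;m)+\sum_kM(r;m-e_k)=M(r;m),$$
where $e_k$ is the $k$th unit vector and terms with a negative argument are zero. ∎

### A.4 Proofs of Proposition 3.1 and Theorem 3.1(b)

*Proof of Proposition 3.1.* Let $X$ be uniform on $[1/3,2/3]$. Put
$$B_k(x)=\binom{K-1}{k}x^k(1-x)^{K-1-k},\qquad T^\circ=(1-\eta)I+\frac{\eta}{K}\mathbf 1\mathbf 1^\top,\qquad\widetilde\pi^*=T^\circ B,$$
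with $\eta>0$ small. Then $V$ is the space of polynomials of degree less than $K$. The inverse of $T^\circ$ has positive diagonal and strictly negative off-diagonal entries.

Take $a$ distinct factors $x+s_i$ and $b$ distinct factors $1-x+t_j$, with all $s_i,t_j>0$ small. Let $g$ consist of the log ratios of $d$ of these factors to the remaining one. The roots are distinct, so $g$ is non-collinear.

For each $k$, choose with repetition $k$ factors of the first kind and $K-1-k$ of the second, and multiply their product by $\binom{K-1}{k}$. The resulting polynomials are close to the $B_k$, so they form a basis of $V$. After rescaling by constants close to one, they sum to one and form a posterior $\pi$ in the model.

We then have $\widetilde\pi^*=T\pi$ with $T$ close to $T^\circ$. The columns of $T$ sum to one, because both posteriors sum to one and $\pi$ is a basis. Different choices give candidates that are distinct up to relabelling, and their number is the stated product. ∎

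*Proof of Theorem 3.1(b).* Proposition 3.1 gives $N(2,d)\ge ab$, which yields the lower bound.

For the upper bound, put $z=\widetilde\pi_1^*$. Its range is a nondegenerate interval. Up to relabelling, a candidate is a pair $(s,t)=(T_{10},T_{11})$ with $s<z<t$ on $\mathcal X$ and
$$\log|z-s|-\log|z-t|\in G.$$
Regard these pairs as the edges of a bipartite graph. The functions $\log|z-c|$, for distinct $c$ outside the range of $z$, are linearly independent modulo constants. A spanning forest therefore has at most $d$ edges.

Choose one left vertex in each component and merge the chosen vertices. The result is a connected simple bipartite graph with the same number of edges and at most $d+1$ vertices. It has at most $\lfloor(d+1)^2/4\rfloor$ edges. ∎

### A.5 Proof of Theorem 3.1(c)

Let $\mathcal U$ be the set of functions occurring in some frame. It is finite by (A.3). The next lemma controls the effect of the unknown baseline.

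**Lemma A.2.** With $R=K(d+K)$, we have $|\mathcal U|\le(R+1)^{K-1}$.

*Proof.* We show by induction on $m$ that $|\mathcal U\cap W|\le(R+1)^m$ for every subspace $W\subset V$ of dimension $m+1$. We may assume that $\mathcal U\cap W$ has two distinct members.

**Step 1: Passing to an arc.** Apply Lemma A.1(b) to $y=(\log u)_{u\in\mathcal U}$. We obtain positive analytic functions $\bar u$ on an interval. They satisfy every linear relation among the $u$ and every affine relation among the $\log u$, and the two chosen members remain non-proportional. The map $u\mapsto\bar u$ extends linearly to $V$.

Consider the multiplicative group generated by the ratios $\bar f_k/\bar f_l$ within frames, and let $s$ be its rank modulo constants. These ratios generate a field of transcendence degree at most $K-1$. Their logarithms span at most $d$ dimensions modulo constants. Ax's theorem gives $s\le d+K-2$.

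**Step 2: Bounding the rank of all ratios.** Each point $t$ of the interval defines the point $[u\mapsto\bar u(t)]$ of the projective space $\mathbb P(V_{\mathbb C}^*)$. The Zariski closure of these points is irreducible, because the arc is analytic. Let $\mathcal Y$ be its normalization. Each $u\in\mathcal U$ is a linear form with an effective divisor on $\mathcal Y$.

For each of the finitely many prime divisors $P$ that occur, choose $p_P\in V_{\mathbb C}^*$ representing the image of a point of $P$. A form of positive order along $P$ vanishes at that point, so
$$p_P(u)\operatorname{ord}_P(u)=0\qquad(u\in\mathcal U).$$
Choose $q\in V_{\mathbb C}$ on which no $p_P$ vanishes, and rescale so that $p_P(q)=1$ for all $P$. If $u$ belongs to a frame $f$ and $q=\sum_kc_kf_k$, then
$$\operatorname{ord}_P(u)=\sum_kc_k\,p_P(f_k)\operatorname{ord}_P(u/f_k).$$
As functions of $P$, the factors $p_P(f_k)$ lie in a fixed space of dimension at most $K$. The factors $\operatorname{ord}_P(u/f_k)$ lie in a fixed space of dimension at most $s$, because multiplicative relations on the arc hold on $\mathcal Y$. The divisors of all members of $\mathcal U$ thus have rank at most $Ks\le R$ over $\mathbb C$, and hence over $\mathbb Q$.

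A rational function with zero divisor on a normal projective variety is constant. So the functions $\log(\bar u/\bar u')$, for all $u,u'\in\mathcal U$, span at most $R$ dimensions modulo constants.

**Step 3: Counting.** Let $j+1\ge2$ be the dimension of the image of $W$. By Theorem 3.2, the image of $\mathcal U\cap W$ lies on at most $\binom{j+R}{j}\le(R+1)^j$ lines. The preimage of each line in $W$ has dimension $m-j+1$. By induction it contains at most $(R+1)^{m-j}$ members of $\mathcal U$. ∎

**Upper bound.** Partition $\mathcal U$ into blocks, placing $u$ and $u'$ together when $\log(u/u')\in G$. The frames are exactly the linearly independent $K$-tuples drawn from a single block.

In a dependent tuple from a block, some entry lies in the span of the other $K-1$. Given those, Theorem 3.2 allows at most $\binom{K-2+d}{d}$ choices for that entry. Summing over the blocks $U$ and using (A.3) and Lemma A.2, we get
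$$\sum_U|U|^K\le\frac{(d+D)!}{d!\,\{(K-1)!\}^K}+K|\mathcal U|^{K-1}\binom{K-2+d}{d}=\frac{d^D}{\{(K-1)!\}^K}+O(d^{D-1}),$$
since $(K-1)^2+K-2=D-1$.

The blocks lie in the $(K-1)$-dimensional affine space $\{u\in V:\mathbb Eu(X)=1\}$. The frame of a candidate spans a simplex with $1=\sum_kw_kf_k$ in its interior, and this property survives small perturbations. Apply the Wagner–Welzl bound to the uniform law on $U$, smoothed over small balls. At most $2^{1-K}|U|^K$ ordered tuples from $U$ have the property. Summing over $U$ and dividing by $K!$ gives the upper bound.

**Lower bound.** We adapt Wendel's (1962) sign-flipping argument. Let $\nu=\lfloor(d+1)/2\rfloor$. Take $d+1$ distinct nonzero numbers $c$ that include $\pm\tau^{2^j}$ for $j=1,\dots,\nu$, with $\tau$ large. Let $X$ be uniform on an interval around zero on which all factors $1+cx$ are positive. Form $g$ from their log ratios as in Appendix A.4.

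Consider tuples $(I_0,\dots,I_{K-1})$ of $(K-1)$-subsets of $\{\pm\tau^{2^j}\}$ that together use $D$ distinct absolute values. There are
$$\frac{2^D\,\nu(\nu-1)\cdots(\nu-D+1)}{\{(K-1)!\}^K}=\frac{d^D}{\{(K-1)!\}^K}+O(d^{D-1})$$
of them. Write
$$f_k(x)=\prod_{c\in I_k}(1+cx)=1+\sum_{j=1}^{K-1}a_{kj}x^j,\qquad J_k=(-1)^k\det(a_{lj})_{l\ne k,\ 1\le j\le K-1}.$$
Cofactor expansion gives $\sum_kJ_kf_k=\sum_kJ_k$, and the right side is the determinant of the full coefficient matrix. Call the tuple *good* if all the $J_k$ have the same nonzero sign. The $f_k$ then form a basis of the polynomials of degree less than $K$, in which $1$ has positive coordinates.

Each $J_k$ is a sum of distinct squarefree monomials in the chosen numbers, with coefficients $\pm1$. Their absolute values are distinct integer powers of $\tau$. For large $\tau$, the largest monomial therefore determines the sign.

Let $c_l$ be the element of $I_l$ of largest absolute value. Every monomial of $J_k$ uses an element of each $I_l$ with $l\ne k$. Since $J_k$ is symmetric in the elements of $I_l$, the largest monomial uses $c_l$. With the absolute values and all other signs fixed,
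$$\operatorname{sign}J_k=\sigma_k\prod_{l\ne k}\operatorname{sign}c_l$$
for fixed $\sigma_k\in\{\pm1\}$. These signs agree for exactly two of the $2^K$ choices of signs of the $c_l$. Hence a fraction $2^{1-K}$ of the tuples are good.

Finally, choose a polynomial basis $\widetilde\pi^*_0,\dots,\widetilde\pi^*_{K-1}$ summing to one, with each member close to the constant $1/K$. If they are close enough, each has positive coordinates in every good basis. Every good basis, rescaled to sum to one, is then the posterior of a candidate. Dividing by $K!$ gives the lower bound. ∎

### A.6 Proof of Theorem 3.3

Apply Lemma A.1(b) to $y=g$ to obtain a nonconstant analytic arc $\xi(t)$. Under the hypothesis of (b), use the given arc instead. Let
$$L=\{b:\langle b,\xi\rangle\text{ is constant}\}.$$
This is a proper subspace, and it is zero in case (b).

In Steps 1 and 2 we work in $\mathbb R^d/L$. The functions $h_b(t)=\exp\langle b,\xi(t)-\xi(0)\rangle$ are then pairwise non-proportional. A *circuit* is a minimal set of indices $b$ whose functions are linearly dependent, so it has at least three elements. Let $E$ consist of zero and all differences within circuits of size at most $2K$.

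**Step 1: The set $E$ is finite.** The use of Wronskians here follows Evertse and Zannier (2008). We have $h_b^{(j)}=Q_j(b)h_b$. For $j\le2K$, the factor $Q_j$ is a polynomial in $b$ with coefficients in the finitely generated field $F=\mathbb C(\xi,\xi',\dots,\xi^{(2K)})$.

Let $b_1,\dots,b_s$ be a circuit with $s\le 2K$. The matrix $(Q_j(b_i))_{0\le j\le s-2,\,1\le i\le s}$ has rank $s-1$, because independent analytic functions have a nonzero Wronskian. Its kernel contains $(c_ih_{b_i})_i$ for nonzero constants $c_i$. By Cramer's rule, every $h_{b_i-b_j}$ lies in $F$.

By Ax's theorem, the group $\{b:h_b\in F\}$ has finite rank, so it is countable. Thus there are countably many circuits of size $s$ with $b_1=0$. They also form a semialgebraic set, since identical vanishing of a Wronskian is a polynomial condition on the $b_i$. A countable semialgebraic set is finite. Translates of circuits are circuits, so $E$ is finite.

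**Step 2: Uniqueness.** Under the hypothesis of (a), the $\beta^*_j$ are distinct and contain no circuit. The $\pi^*_j$ are therefore independent on the arc. Any linear relation on $\mathcal X$ would pass to the arc after clearing denominators, so Assumption 2.2 holds.

For a candidate $\theta$, we have $\pi^\theta=A\pi^*$ with $A=T^{-1}T^*$. This identity also passes to the arc. The $\pi^\theta_k$ are thus independent there, so the $\beta_k$ are distinct modulo $L$. Dividing the $k$th equation by the numerator of $\pi_k^\theta$ shows that
$$\sum_jA'_{kj}\,h_{\beta_j^*-\beta_k}$$
does not depend on $k$. Here $A'$ is obtained from $A$ by positive row and column scalings.

Let $\mu_k=\sum_jA'_{kj}\delta_{\beta^*_j-\beta_k}$. If $\mu_k\ne\mu_l$, the support of their difference contains a circuit of size between $3$ and $2K$. Two of its elements lie in the same translate of $\{\beta_j^*\}$. This puts some $\beta_i^*-\beta_j^*$ with $i\ne j$ in $E$, contrary to the hypothesis.

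So all the $\mu_k$ equal one nonzero measure $\mu$. We conclude with a translation argument like that of Zhang et al. (2026). The sumset $\operatorname{supp}\mu+\{\beta_k\}_k$ has at least $|\operatorname{supp}\mu|+K-1$ elements and lies in $\{\beta_j^*\}_j$. Hence $\mu$ is a single atom, and $A$ has one nonzero entry in each row. Since $A$ is invertible with unit column sums, it is a permutation matrix. This proves (a) and (b).

**Step 3: The derivative.** We first show that, for almost all $\beta$, the functions $\exp\langle\beta_j-\beta_k,g\rangle$ with $j\ne k$ are linearly independent modulo $G$. Evaluation determinants are analytic in $\beta$, so one example suffices.

Take $\langle\beta_j,g\rangle=s(2^j-1)g_1$. The differences $2^j-2^k$ with $j\ne k$ are distinct. Choose $d+2$ values of $s>0$ giving disjoint sets of exponents. Since $g_1$ ranges over an interval, the corresponding spans form a direct sum. As $\dim G=d+1$, one of them meets $G$ only in zero.

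Now let $(\dot T,\dot\gamma,\dot\beta)$ lie in the kernel of the derivative at such a $\beta$, and put $H=T^{-1}\dot T$. Then $H\pi+\dot\pi=0$, so
$$\sum_jH_{kj}\pi_j/\pi_k+\dot\gamma_k+\langle\dot\beta_k,g\rangle$$
does not depend on $k$. Comparing two values of $k$ shows that $H$ is diagonal. Its columns sum to zero, so $H=0$. Non-collinearity then gives $\dot\gamma=0$ and $\dot\beta=0$. ∎

### A.7 Proof of Theorem 5.1

**Step 1: Locating $\widehat\Theta$.** Let $\Delta(\theta)^2=\mathbb E\|\widetilde\pi^\theta(X)-\widetilde\pi^*(X)\|^2$. This is analytic in $\theta$, because $g$ is bounded. Its zeros are isolated by Theorem 3.1. Łojasiewicz's inequality bounds an analytic function from below, near an isolated zero, by a power of the distance to that zero. With compactness, it gives
$$\operatorname{dist}(\theta,\mathcal C)^\kappa\le C\Delta(\theta),\qquad\theta\in\Theta, \tag{A.4}$$
for some $\kappa\ge1$. By Theorem 3.3, for almost all $\beta^*$ we have $\mathcal C=\{\theta^*\}$ and can take $\kappa=1$.

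On $\Theta$, the noisy posteriors are bounded below and Lipschitz in $\theta$. The log-likelihood ratio of one observation is bounded, with mean at least $c\Delta^2$ and variance at most $C\Delta^2$. Bernstein's inequality on a $1/n$-net gives, with probability tending to one,
$$\ell_n(\theta^*)-\ell_n(\theta)\ge cn\Delta(\theta)^2-C\log n\qquad\text{for all }\theta\in\Theta .$$
This holds uniformly in $\theta^*\in\Theta$. On this event and for large $n$, we have $\mathcal C\subset\widehat\Theta$. By (A.4), every point of $\widehat\Theta$ is within $C\epsilon_n^{1/\kappa}$ of $\mathcal C$.

**Step 2: Error control.** As functions of $g(x)$, the maps $\pi_k^\theta$ and $\pi_k^\theta(1-\phi_k)$ with $\phi\in\Phi$ form bounded families definable in the real exponential field. Such families are VC-subgraph classes (Wilkie, 1996; Laskowski, 1992). Hence
$$\sup_{\Phi\times\Theta}|\widehat R_k-R_k|=O_p(n^{-1/2})=o_p(\epsilon_n).$$
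With probability tending to one, every empirically feasible classifier therefore meets the true constraints on $\mathcal C$.

**Step 3: Approximation by $\Phi$.** The errors of a classifier under all candidates are affine functions of $\Gamma(\phi)=\mathbb E[\phi(X)\pi^*(X)^\top]$. For any $\phi$, the function
$$B\mapsto\mathbb E\log\sum_k\exp\{(B\pi^*(X))_k\}-\langle B,\Gamma(\phi)\rangle$$
is smooth and nonnegative, so its gradient takes arbitrarily small values. That gradient is $\Gamma(\operatorname{softmax}(B\pi^*))-\Gamma(\phi)$. Members of $\Phi$ thus approximate the errors of any classifier on $\mathcal C$ arbitrarily well.

**Step 4: The objective.** Take a classifier that is feasible on $\mathcal C$ and has value at most $\mathcal L^\dagger+\epsilon_n$. Mix it with the classifier of Assumption 5.1, giving the latter weight $C'\epsilon_n^{1/\kappa}$. Approximate the mixture within $\epsilon_n$ by a member of $\Phi$.

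The errors are Lipschitz in $\theta$, uniformly in $\phi$. For large $C'$, Steps 1 and 2 show that this member is empirically feasible and has empirical value at most $\mathcal L^\dagger+O(\epsilon_n^{1/\kappa})$. The definition of $\widehat\phi$ and Step 2 complete the proof. ∎

### A.8 Proof of Theorem 4.1

**Part (a).** Uniform validity follows from Steps 1 and 2 of Appendix A.7, since always predicting class $0$ is also valid. That classifier verifies Assumption 5.1. It remains to prove (A.4) with $\kappa=d$.

Let $\theta$ be near $\theta^\circ\in\mathcal C$. Put
$$u=\pi_1^{\theta^\circ}/\pi_0^{\theta^\circ},\qquad A=T^{-1}T^\circ,\qquad a=A_{10}/A_{11},\qquad b=A_{01}/A_{00}.$$
The columns of $A$ sum to one, so $t=\max(|a|,|b|)$ is comparable to $\|T-T^\circ\|$. In $L^2(P_X)$ we have $\|\pi^\theta-A\pi^{\theta^\circ}\|\le C\Delta(\theta)$. The log odds of $A\pi^{\theta^\circ}$ equal
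$$\log(A_{11}/A_{00})+\log u+\log(1+a/u)-\log(1+bu).$$
The log odds of $\pi^\theta$ lie in $G$, as does $\log u$. Taylor expansion gives
$$\operatorname{dist}\Big(\sum_{j=1}^d\frac{(-1)^{j-1}}{j}(a^ju^{-j}-b^ju^j),\ G\Big)\le C\{\Delta(\theta)+t^{d+1}\}. \tag{A.5}$$

Let $\mathcal H=\operatorname{span}\{u^{\pm j}:1\le j\le d\}$. Since $u$ ranges over an interval, $1$ and $\log u$ are independent modulo $\mathcal H$. Hence $\dim(\mathcal H\cap G)\le d-1$.

Some nonzero linear functional of the $d$ coefficients of negative powers therefore vanishes on $\mathcal H\cap G$. On $\mathcal H$, it is bounded by a multiple of the distance to $G$. At the sum in (A.5), its value is a nonzero polynomial in $a$ of degree at most $d$. This has modulus at least $c|a|^d$ for small $a$. The same argument applies to $b$.

We obtain $t^d\le C\Delta(\theta)$ near $\theta^\circ$. The log odds under $\theta$ and $\theta^\circ$ differ by $O(t+\Delta)$ in $L^2$. By non-collinearity, so do their coefficients. This proves (A.4) with $\kappa=d$.

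**Part (b).** The odds of any candidate are a ratio of two non-proportional polynomials of degree at most one. Derivatives of members of $G$ have no pole except at zero. The two polynomials must therefore be multiples of $1$ and $x$, which proves uniqueness.

For small $b>0$, let $\theta(b)$ have odds
$$(1-b)\,x\exp\Big\{-\sum_{j=1}^{d-1}\frac{(-1)^{j-1}(bx)^j}{j}\Big\}=\frac{(1-b)x}{1+bx}\{1+O(b^d)\}$$
and transition matrix $T^*A_b^{-1}$, where $A_b=\begin{pmatrix}1&b\\0&1-b\end{pmatrix}$. Then
$$\pi^{\theta(b)}=A_b\pi^*+O(b^d),\qquad\widetilde\pi^{\theta(b)}=\widetilde\pi^*+O(b^d).$$
The Kullback–Leibler divergence between the two sample laws is $O(nb^{2d})$. Take $\theta_n=\theta(b)$ with $b=c_0n^{-1/(2d)}$. For small $c_0$, their total variation distance is at most $\delta$.

For a classifier $\phi$, let $q_k$ be the probability of predicting class $1$ under the true class $k$ of $\theta^*$. Since $\pi_0^{\theta(b)}=\pi_0^*+b\pi_1^*+O(b^d)$, the condition $R_0(\phi;\theta_n)\le\alpha$ implies
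$$w_0^*(q_0-\alpha)+bw_1^*(q_1-\alpha)\le Cb^d .$$
The NP lemma gives $q_1\le q^*+\tau(q_0-\alpha)$. Here $q^*=1-\mathcal L^\dagger>\alpha$ is the optimal power and $\tau>0$ is the likelihood ratio threshold. Combining the two inequalities,
$$(q_1-\alpha)(1+\tau bw_1^*/w_0^*)\le q^*-\alpha+C'b^d .$$
Since $d\ge2$, this gives $q_1\le q^*-c'b$ for small $b$. The event $\{R_0(\phi_n;\theta_n)\le\alpha\}$ has probability at least $1-2\delta$ under $\theta^*$, and the result follows. ∎
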